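# Adaptive Stationary Smoothers in Change Point Problems

Claude

*Autonomous unpublished manuscript*

Observations $X$ on a regular grid are independent normal with means $\theta$ and variances 1. A stationary covariance matrix $K$ gives the kriging, or Gaussian process, estimate $K(I+K)^{-1}X$. We ask how small the sum of squared errors on the grid can be when $K$ is chosen from all stationary covariances, with knowledge of both $X$ and $\theta$. For $n$ points on a line, and a fixed signal of bounded variation with an interior jump, the answer is of order $\sqrt n$. Hartigan (1994) proved such a lower bound for shift estimators on the circle. The posterior mean under any prior on $K$ also has expected error at least of order $\sqrt n$. Two examples limit further extension. For a step at the midpoint, an average of two nonrandom stationary smoothers has expected error $O(n^{7/15})$. On a cube in three or more dimensions, the expected error with the best $K$ is at most $1+o(1)$, uniformly in $\theta$. The square is left open.

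**1. Introduction.** Let $X=\theta+\varepsilon$ be observed at the $N=n^d$ points of $\{0,\dots,n-1\}^d$, with independent unit normal errors. A stationary covariance matrix has entries

$$K_{xy}=\int\cos\big(\omega\cdot(x-y)\big)\,d\mu(\omega),$$

where $\mu$ is a finite nonnegative measure. The prior $N(0,K)$ gives the posterior mean $T_KX$, where $T_K=K(I+K)^{-1}$. Let $\mathcal T$ be the closure of the set of these matrices; we call its members *stationary smoothers*. In practice $K$ is fitted to the data, sometimes from families that approximate every stationary covariance, as in Wilson and Adams (2013). The estimate is then nonlinear, and one may hope that it learns to reproduce a discontinuity.

Every method of fitting $K$ has sum of squared errors at least

$$L(\theta,X)=\min_{T\in\mathcal T}\|TX-\theta\|^2 .$$

This includes methods that also estimate the error variance, since that only rescales $K$.

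The device of letting the smoother depend on both $X$ and $\theta$ is taken from Theorem 3 of Hartigan (1994). He considered symmetric circulant matrices and a signal with two blocks on the circle, and obtained a lower bound of order $\sqrt n$. Circulants share their eigenvectors, so that his minimization separates over frequencies. The class $\mathcal T$ contains the symmetric circulants with eigenvalues in $[0,1]$, but it has no common eigenbasis.

The wrap-around cannot simply be dropped. If $T_{st}=f(|s-t|)$ with $f$ unrestricted, then $TX=\theta$ is a system of $n$ linear equations for $n$ values of $f$. Its determinant is a polynomial in $X$ that is nonzero at $(1,0,\dots,0)$, so the smallest error is zero almost surely.

We consider four cases. In the first, $d=1$ and $\theta_t=\Delta f(t/n)$, where $f$ is right continuous, has bounded variation and has an interior jump. Then $L$ is of order $\min(n,\Delta\sqrt n)$, provided this quantity is large. Complex zeros of the Fourier transform of the residuals take the place of common eigenvectors.

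In the second case, the signal is the same and $K$ has an arbitrary prior distribution, the error variance being known. The posterior mean is an average of stationary fits, and its risk obeys the same lower bound.

In the third case, the weights in the average are fixed. For a step at the midpoint, two nonrandom smoothers with equal weights have risk $O(n^{7/15})$. They do better together than any single one chosen with knowledge of the errors.

In the fourth case, $d\ge3$. With high probability, the attainable fits near $\theta$ are exactly the vectors satisfying two quadratic inequalities. It follows that $\sup_\theta EL\to1$, although this supremum is of order $n$ when $d=1$.

Donoho and Johnstone (1998) give lower bounds for linear estimators of spatially inhomogeneous functions. Castillo (2008), Agapiou and Wang (2024) and Giordano, Ray and Schmidt-Hieber (2022) give lower bounds for Gaussian priors. The last two papers allow any covariance, but fix it before the data are seen and take a worst case over signals. Ročková and Rousseau (2024) and Abraham and Deo (2023) obtain lower bounds for particular hierarchical Gaussian families. The lower bounds here hold at each signal of the stated type, for all stationary covariances simultaneously.

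**2. Local measures of error.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ unless a statement specifies otherwise. Write $\langle y,v\rangle=\sum\bar y_xv_x$. We shall use the equivalence

$$v=T_KX\quad\Longleftrightarrow\quad v=Kr,\ \text{ where } r=X-v. \tag{1}$$

For $v\in\mathbb C^N$ and $u\in\mathbb C^d$, put

$$\hat v(u)=N^{-1/2}\sum_xv_xe^{2\pi iu\cdot x/n}.$$

A *frequency* is an integer vector $j$ modulo $n$. The vector $v^j$ with entries $v_xe^{-2\pi ij\cdot x/n}$ has transform $\hat v(u-j)$. When $d=1$, define

$$h(u)=\frac{(\pi/n)^2}{\sin\frac{\pi(u-i)}n\,\sin\frac{\pi(u+i)}n}=\frac{(\pi/n)^2}{\sin^2\frac{\pi u}n+\sinh^2\frac\pi n},\qquad m_j(v)^2=\sum_{l\bmod n}h(l-j)|\hat v(l)|^2 .$$

For real $|u|\le n/2$ we have $h(u)\asymp(1+u^2)^{-1}$. When $d>1$, set $m_j=0$. The size of $v$ near frequency $j$ is measured by the seminorm $s_j$, where

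$$s_j(v)^2=m_j(v)^2+\int_{u\in\mathbb C^d,\ |u|\le3}|\hat v(j+u)|^2\,du .$$

It satisfies

$$\sup_{|u|\le2}|\hat v(j+u)|\le Cs_j(v),\qquad \sum_js_j(v)^2\le C\|v\|^2,\qquad Es_j(\varepsilon)^2\le C. \tag{2}$$

The first inequality follows from the mean value property. The second follows from Parseval's identity, applied at each $u$. The third follows from the second, because $Es_j(\varepsilon)^2$ does not depend on $j$.

The first lemma says that the errors imitate any given pattern near a positive proportion of frequencies.

LEMMA 1. *Let $p\in\mathbb C^N$, $\|p\|\le C_0$ and $0<\eta<1$. There are $M\ge1$, $q>0$ and $k_*$, depending only on $d,C_0,\eta$, such that for all but at most $k_*$ frequencies $j$, and every complex $\gamma$ with $|\gamma|=1$,*

$$P\{s_j(\varepsilon-M\gamma p^j)\le2\eta M\}\ge q .$$

PROOF. We have $s_j(\overline{p^j})=s_{2j}(\bar p)$. By (2), this exceeds $\eta$ for at most $CC_0^2/\eta^2$ frequencies, which we discard. Choose $M\ge 1$ so that the symmetric set $S=\{\xi\in\mathbb R^N:s_j(\xi)\le\eta M\}$ contains $\varepsilon$ with probability at least $\frac12$. Put $\rho=2\operatorname{Re}(\gamma p^j)$. Then

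$$P\{\varepsilon-M\rho\in S\}=e^{-M^2\|\rho\|^2/2}E\big[1_S(\varepsilon)\cosh (M\langle\rho,\varepsilon\rangle)\big]\ge\tfrac12e^{-2M^2C_0^2}.$$

This event implies the one in the statement. □

LEMMA 2. *Let $F\ge0$ be a 1-Lipschitz function of $\varepsilon$. Suppose that $F^2\ge a\sum_{j=1}^k1_{E_j}$, where $a>0$ and $P(E_j)\ge q$ for each $j$. Then*

$$P\{F^2\ge aq^2k/4\}\ge1-e^{-aq^2k/8}.$$

PROOF. Since $\sqrt z\ge z/\sqrt k$ on $[0,k]$, we have $EF\ge q\sqrt{ak}$. Apply the Gaussian concentration inequality $P\{F\le EF-t\}\le e^{-t^2/2}$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. □

**3. Adaptive choice of covariance on the line.** Let $d=1$ and $n\ge3$. Define a taper and the corresponding Fourier coefficients by

$$w_t=\sin^2\frac{\pi t}{n-1},\qquad g=n^{-1/2}w,\qquad a_j=\langle g^j,\theta\rangle .$$

For $A\ge1$, let

$$J_A(\theta)=\{j:\ 1+m_j(\theta)\le A|a_j|\}.$$

At these frequencies the tapered coefficient is not negligible compared with the noise, or with leakage from other frequencies.

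THEOREM 1. *For each $A\ge1$ there are $c>0$ and $k_0$, depending only on $A$, such that if $k=|J_A(\theta)|\ge k_0$, then*

$$P\{L(\theta,X)\ge ck\}\ge1-e^{-ck}.$$

PROOF. We shall find $\eta,q>0$, depending only on $A$, with the following property. For all but a bounded number of $j\in J_A(\theta)$, there is an event $E_j$ of probability at least $q$ on which

$$s_j(TX-\theta)\ge\eta\qquad\text{for every }T\in\mathcal T. \tag{3}$$

By (2), it follows that $CL\ge\eta^2\sum1_{E_j}$. Each $T\in\mathcal T$ has norm at most 1, so $\sqrt L$ is 1-Lipschitz in $\varepsilon$. Lemma 2 then gives the theorem. In the proof of (3), the constants $c,C$ are absolute.

*The pattern.* Extend $g$ by zero outside $\{0,\dots,n-1\}$, and set

$$p_t=\frac{n^2}{\pi^2}\left[\frac{2g_t-g_{t-1}-g_{t+1}}4+g_t\sinh^2\frac\pi n\right].$$

Since $g_0=g_{n-1}=0$, the vector $p$ is supported on $\{0,\dots,n-1\}$. Also $|p_t|\le Cn^{-1/2}$ and $\hat p=\hat g/h$. Now $\hat g(\pm i)\ge e^{-2\pi}/3$, and the derivative of $1/h$ at $\pm i$ has modulus at least 2. Hence

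$$\hat p(\pm i)=0,\qquad|\hat p\,'(\pm i)|\ge c,\qquad\sup_{|u|\le2}|\hat p(u)|\le C. \tag{4}$$

Let $E_j$ be the event in Lemma 1 for this $p$, with $\gamma=-a_j/|a_j|$ and a small $\eta$ to be chosen.

Suppose that $E_j$ occurs and that $v=T_KX$ satisfies $s_j(v-\theta)\le\eta$. The residual $r=\varepsilon+\theta-v$ can then be written

$$r=M\gamma(p^j+\xi),\qquad s_j(\xi)\le3\eta .$$

By (2), (4) and Rouché's theorem, for small $\eta$ the function $u\mapsto\hat r(j+u)$ has zeros $\alpha,\beta$ with $|\alpha-i|\le C\eta$ and $|\beta+i|\le C\eta$.

*Dividing out the zeros.* Put

$$H(u)=\frac{(\pi/n)^2}{\sin\frac{\pi(u-\alpha)}n\,\sin\frac{\pi(u-\beta)}n}.$$

For real $u$,

$$\frac{\sin\frac{\pi(u-\alpha)}n}{\sin\frac{\pi(u-i)}n}=\cos\frac{\pi(i-\alpha)}n+\sin\frac{\pi(i-\alpha)}n\,\cot\frac{\pi(u-i)}n ,$$

and the cotangent has modulus at most $\coth(\pi/n)\le Cn$. The factor containing $\beta$ is treated in the same way. Therefore

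$$|H(u)-h(u)|\le C\eta\,h(u)\qquad\text{for all real }u. \tag{5}$$

In particular, $\operatorname{Re}H>0$ on the real line when $\eta$ is small.

In terms of $z=e^{2\pi iu/n}$, the function $H$ is a constant multiple of $z/[(z-z_\alpha)(z-z_\beta)]$, where $|z_\alpha|<1<|z_\beta|$. The function $\hat r(j+u)$ is a polynomial in $z$ of degree less than $n$, and it vanishes at $z_\alpha$ and $z_\beta$. Their product is again a polynomial of degree less than $n$. Thus there is a vector $y\in\mathbb C^n$ with

$$\hat y(u)=H(u-j)\,\hat r(u)/(M\gamma).$$

We may take the spectral measure $\mu$ of $K$ to be symmetric. Writing $u=n\omega/2\pi$ and using (1), we obtain

$$\operatorname{Re}\big[\bar\gamma\langle y,v\rangle\big]=\operatorname{Re}\big[\bar\gamma\langle y,Kr\rangle\big]=\frac nM\int\operatorname{Re}H(u-j)\,|\hat r(u)|^2\,d\mu(\omega)\ge0. \tag{6}$$

*The contradiction.* At an integer $l$, the transform of $y-g^j$ equals

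$$(H-h)(l-j)\,\hat p(l-j)+H(l-j)\,\hat\xi(l).$$

Parseval's identity, (5) and the Cauchy–Schwarz inequality give

$$|\langle y-g^j,v\rangle|\le C\big[\eta\,m_0(p)+m_j(\xi)\big]m_j(v)\le C\eta\,[1+m_j(\theta)].$$

Similarly, $|\langle g^j,v-\theta\rangle|\le m_0(p)\,m_j(v-\theta)\le C\eta$. Since $\bar\gamma\langle g^j,\theta\rangle=-|a_j|$, inequality (6) implies

$$0\le-|a_j|+C\eta\,[1+m_j(\theta)]\le-(1-CA\eta)|a_j| .$$

This is impossible when $\eta<1/(CA)$. So (3) holds for every $T_K$, and by continuity for every $T\in\mathcal T$. □

On the circle, the transforms of a stationary fit and of its residual have the same phase at every frequency where neither vanishes. Inequality (6) is a locally averaged version of this fact. An ordinary local average over frequencies would spread the residual beyond the ends of the interval, where there is no control on the fit. Placing the poles of $H$ at zeros of $\hat r$ prevents this. The step was suggested by the reflection of zeros in one-dimensional phase retrieval [Hofstetter (1964)].

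We now apply the theorem to change points.

THEOREM 2. *Let $f$ be right continuous and of bounded variation on $[0,1]$, with a jump in $(0,1)$. Let $\theta_t=\Delta f(t/n)$ with $\Delta>0$, and put $b=\min(n,\Delta\sqrt n)$. There are constants $A,c,C,b_0$, depending only on $f$, such that for $b\ge b_0$ we have $|J_A(\theta)|\ge cb$ and*

$$P\{L(\theta,X)\ge cb\}\ge1-e^{-cb}.$$

*Moreover, for such $b$, some nonrandom $T\in\mathcal T$ has $E\|TX-\theta\|^2\le Cb$.*

PROOF. Put $B=\lfloor b/8\rfloor$. Summation by parts gives $|\hat\theta(l)|\le C\Delta\sqrt n/(1+|l|)$ for $|l|\le n/2$. Splitting the sum for $m_j$ at $|l|=j/2$, we obtain

$$1+m_j(\theta)\le C\Delta\sqrt n/B,\qquad B<j<3B. \tag{7}$$

To bound $|a_j|$ from below, we follow the usual proof of Wiener's theorem on the atoms of a measure. Let

$$\delta_t=w_tf(t/n)-w_{t-1}f((t-1)/n),\qquad S_j=\sum_{t=1}^{n-1}\delta_te^{2\pi ijt/n}.$$

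Then $|S_j|\le\sum|\delta_t|\le C$, and summation by parts gives

$$|a_j|\ge\Delta\sqrt n\,|S_j|/(2\pi j). \tag{8}$$

Let $x_0\in(0,1)$ be a jump point and put $\tau=\lceil nx_0\rceil$. As $n\to\infty$, $|\delta_\tau|$ tends to a limit $\lambda>0$. The variation of $f$ on short intervals to either side of the jump is small. We can therefore fix $0<\rho<\frac12\min(x_0,1-x_0)$ so that, for large $n$,

$$\sum_{0<|t-\tau|\le\rho n}|\delta_t|\le\lambda/4 .$$

The Fejér weights $\kappa_j=B^{-1}(1-|j-2B|/B)^+$ sum to 1 and satisfy $|\sum_j\kappa_je^{2\pi ijs/n}|\le[B\sin(\pi s/n)]^{-2}$. Consequently, for large $b$,

$$\sum_j\kappa_j|S_j|\ge\Big|\sum_j\kappa_jS_je^{-2\pi ij\tau/n}\Big|\ge|\delta_\tau|-\frac\lambda4-\frac C{B^2}\ge\frac\lambda2 .$$

Since $\kappa_j\le1/B$ and $|S_j|\le C$, at least $cB$ of the frequencies in $(B,3B)$ have $|S_j|\ge\lambda/4$. By (7) and (8), they belong to $J_A(\theta)$ for a suitable $A$. Theorem 1 gives the lower bound.

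For the upper bound, take $T=I$ if $b=n$. Otherwise take

$$T=[I+(n/b)^2\Lambda]^{-1},\qquad v'\Lambda v=\sum_{t\ge1}(v_t-v_{t-1})^2 .$$

This lies in $\mathcal T$, because $\Lambda$ is a limit of inverse covariance matrices of stationary first-order autoregressions. The eigenvectors of $\Lambda$ are proportional to $\cos(\pi k(t+\frac12)/n)$, with eigenvalues $4\sin^2(\pi k/2n)$, for $0\le k<n$. For $k\ge1$, the corresponding orthonormal coefficient of $\theta$ has modulus at most $C\Delta\sqrt n/k=Cb/k$. The risk is therefore at most

$$1+C\sum_{k\ge1}\left[\min\Big(1,\frac{b^4}{k^4}\Big)+\frac{b^2}{k^2}\min\Big(1,\frac{k^4}{b^4}\Big)\right]\le Cb .\qquad\square$$

Thus, for these signals, free choice of the whole spectral measure gains at most a constant factor over a first-difference penalty with a nonrandom weight.

**4. Prior distributions on the covariance.** Give $K$ a prior distribution, and let the parameter be $N(0,K)$ given $K$. The posterior mean is $\tilde\theta=E(T_K\mid X)X$. Theorem 1 does not cover this estimator, because $\mathcal T$ is not convex.

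THEOREM 3. *Let $d=1$, and let $\tilde\theta$ be the posterior mean for any probability distribution on stationary covariance matrices, with error variance 1. Under the conditions of Theorem 1, its risk at $\theta$ is at least $ck$. Under the conditions of Theorem 2, it is at least $cb$. The constants depend only on $A$ or $f$, respectively, and not on the prior.*

PROOF. Let $R=E\|\tilde\theta-\theta\|^2$. The posterior covariance matrix is

$$\Sigma(X)=E(T_K\mid X)+\operatorname{Cov}(T_KX\mid X).$$

Differentiating Bayes' formula shows that $\Sigma(X)$ is the Jacobian matrix of $\tilde\theta$ [Hatsell and Nolte (1971)]. Since $\|\tilde\theta\|\le\|X\|$ and $\|\Sigma(X)\|\le1+\|X\|^2$, Gaussian integration by parts gives

$$E\Sigma_{st}(X)=E\big[(\tilde\theta_s-\theta_s)\varepsilon_t\big].$$

The $\varepsilon_t$ are orthonormal, so Bessel's inequality yields

$$\operatorname{tr}\big[(E\Sigma)^2\big]\le R. \tag{9}$$

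Define the real symmetric matrix $W$ by $v'Wv=\sum_{j\in J_A(\theta)}s_j(v)^2$ for real $v$. By (2), $0\le W\le CI$ and $\operatorname{tr}W\le Ck$. Hence $\operatorname{tr}W^2\le Ck$. By (3), for every $K$,

$$\eta^2\sum1_{E_j}\le(T_KX-\theta)'W(T_KX-\theta).$$

The posterior average of the right side is at most $C\|\tilde\theta-\theta\|^2+\operatorname{tr}[W\Sigma(X)]$. Taking expectations over $X$ and using (9), we get

$$ck\le CR+C\sqrt{kR}.$$

This implies $R\ge c'k$. The second assertion follows because $|J_A(\theta)|\ge cb$. □

**5. An average of two smoothers.** The use of posterior weights in Theorem 3 is essential.

THEOREM 4. *Let $n$ be even, with $\theta_t=-1$ for $t<n/2$ and $\theta_t=1$ otherwise. There are nonrandom $T_+,T_-\in\mathcal T$ such that*

$$E\big\|\tfrac12(T_++T_-)X-\theta\big\|^2=O(n^{7/15}).$$

PROOF. Use the centred coordinate $x=t-(n-1)/2$. For $1\le l\le n/2$, let $\omega_l=(2l-1)\pi/n$. The vectors

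$$\phi_l=\sqrt{2/n}\,\sin\omega_lx,\qquad\psi_l=\sqrt{2/n}\,\cos\omega_lx$$

form an orthonormal basis. The signal is odd, with coefficients

$$b_l=\langle\phi_l,\theta\rangle=\frac{\sqrt{2/n}}{\sin(\omega_l/2)}\asymp\frac{\sqrt n}l .$$

Put

$$U=\lfloor n^{17/60}\rfloor,\qquad R=\lfloor n^{7/15}\rfloor,\qquad F=\lfloor n^{8/15}\rfloor,\qquad\nu=2\pi U/n,$$

so that $U\ll R\ll F\ll U^2$. From the identity $\sum_x\cos\lambda x=\sin(n\lambda/2)/\sin(\lambda/2)$, a suitable multiple $y$ of $\sin\nu x$ has coefficients

$$y_l=\langle\phi_l,y\rangle=(-1)^l\,\frac{\sqrt n}{10}\,\frac{\sin^2(\nu/2)\cos(\omega_l/2)}{\sin^2(\nu/2)-\sin^2(\omega_l/2)} .$$

Thus $y_1\sim-\sqrt n/10$ and $y_2\sim\sqrt n/10$, while $b_1,b_2>\sqrt n/4$. For $l>R$ we have $|y_l|\le C\sqrt n\,U^2/l^2$, with a lower bound of the same order when also $l\le n/4$.

For numbers $t_l\in[0,1]$, set $D=\sum t_l(\phi_l\phi_l'+\psi_l\psi_l')$ and $B=I-D$. Let $z=\cos\nu x$. Then

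$$T=D+\frac{Byy'B}{y'By}+\frac{Bzz'B}{z'Bz} \tag{10}$$

belongs to $\mathcal T$, where a term with zero denominator is omitted. To see this, suppose first that all $t_l<1$. Then $D=T_K$ for a stationary $K$ with spectral atoms at the $\omega_l$. Add an atom at $\nu$ and apply the Woodbury formula, noting that $y'Bz=0$. The resulting expression extends continuously to $t_l\le1$. Letting the added mass tend to infinity gives (10).

For $\sigma=\pm1$, let $l_\sigma\in\{1,2\}$ be the index with $\sigma y_{l_\sigma}>0$. Define $T_\sigma$ by (10), with

$$t_l=\begin{cases}1-\kappa_\sigma,&l=l_\sigma,\\ 1,&l\le R,\ l\ne l_\sigma,\\ 2b_l/(b_l+|y_l|),&R<l\le F,\ \sigma y_l<0,\\ 0,&\text{otherwise.}\end{cases}$$

For $R<l\le F$ we have $t_l\le Cl/U^2=o(1)$. We choose $\kappa_\sigma$ so that

$$\sum_l(1-t_l)\,\sigma y_l\,(b_l-\sigma y_l)=0. \tag{11}$$

The terms with $l>R$ have a negative sum of order $nU^4/R^3$, because

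$$\sum_{l>R}(1-t_l)y_l^2\asymp\frac{nU^4}{R^3},\qquad\sum_{l>R}|y_l|b_l\le\frac{CnU^2}{R^2}=o\Big(\frac{nU^4}{R^3}\Big).$$

The only other term is $\kappa_\sigma$ times a positive quantity of order $n$. So, for large $n$, (11) has a solution in $(0,1)$ with $\kappa_\sigma\asymp U^4/R^3$.

Equation (11) says that $y'B\theta=\sigma y'By$, and $z'B\theta=0$ by parity. Hence $T_\sigma\theta$ is odd, with coefficients $t_lb_l+(1-t_l)\sigma y_l$. Averaging over $\sigma$ gives exactly $b_l$ for $3\le l\le F$, and zero for $l>F$. For $l=1,2$, the error is $O(\sqrt n\,U^4/R^3)$.

The last two terms of (10) have rank and norm at most 1, so that $\operatorname{tr}T_\sigma^2\le C(1+\sum t_l^2)$. Adding squared bias and variance, the risk of the average is at most

$$C\left[\frac{nU^8}{R^6}+\frac nF+R+\frac{F^3}{U^4}\right]=O(n^{7/15}).\qquad\square$$

Each of the two fits makes a large error, given by the high-frequency part of $\pm y$. These errors cancel, except for a remainder that has been arranged to sharpen the jump. By continuity, $T_+$ and $T_-$ may be replaced by smoothers of the form $T_K$.

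**6. Stationary smoothers on the cube.** Write $v=v_++v_-$ for the even and odd parts of $v$ under reflection through the centre of the grid. Every stationary $K$ commutes with this reflection. By (1), every fit $TX$ with $T\in\mathcal T$ therefore lies in

$$\mathcal B(X)=\{v:\ \langle v_+,X_+-v_+\rangle\ge0,\ \langle v_-,X_--v_-\rangle\ge0\}.$$

This is a product of two balls, whose diameters join $0$ to $X_+$ and $0$ to $X_-$.

THEOREM 5. *Let $d\ge3$. There are $c>0$ and $n_0$, depending only on $d$, such that for $n\ge n_0$ and every $\theta$, with probability at least $1-e^{-cN}$, the sets $\{TX:T\in\mathcal T\}$ and $\mathcal B(X)$ coincide within the ball $\|v-\theta\|^2\le cN$. Moreover,*

$$\lim_{n\to\infty}\ \sup_{\theta\in\mathbb R^N}EL(\theta,X)=1 .$$

We need Bertini's theorems in the following form. Suppose that a smooth irreducible quasi-projective complex variety, of dimension at least 2, is mapped to projective space by a morphism with finite fibres. Then a general hyperplane pulls back to a reduced, smooth, irreducible hypersurface [Jouanolou (1983), Théorème 6.3; for irreducibility see also Lazarsfeld (2004), Theorem 3.3.1]. Here "general" means outside a proper algebraic subset. Such hyperplanes are dense among those with real coefficients.

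LEMMA 3. *Let $d\ge3$ and $n\ge4$. There is a dense set $\mathcal G\subset\mathbb R^N$ with the following property. If $r\in\mathcal G$ and $\hat r$ has a zero in $\mathbb R^d$, then every real $v$ with $\langle v,r_+\rangle>0$ and $\langle v,r_-\rangle>0$ equals $Kr$ for some stationary covariance matrix $K$.*

PROOF. *The set $\mathcal G$.* Identify a vector $v$ with the polynomial $\sum v_xz^x$. Make it homogeneous of degree $n-1$ in each factor of $Z=(\mathbb P^1)^d$, the product of $d$ complex projective lines. In the coordinates $(\alpha_k:\beta_k)=(1+z_k:1-z_k)$, the even and odd vectors are spanned by the monomials whose total degree in the $\beta_k$ is even and odd, respectively. Let $Z^\circ$ be $Z$ with the $2^d$ points $\{\pm1\}^d$ removed.

At a point of $Z^\circ$, some factor has both coordinates nonzero, and this factor can be used to adjust the parity of a nonvanishing monomial. So, for either parity and each $k$, there is a pair of monomials of that parity of the form $m\alpha_k^2,\ m\beta_k^2$, with $m\ne0$ at the point. The monomials of either parity thus define a morphism from $Z^\circ$ to projective space. Its fibres are finite, since the image determines each ratio $(\alpha_k^2:\beta_k^2)$.

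Apply Bertini's theorems first to $r_+$ on $Z^\circ$, and then to $r_-$ on $Y^\circ=Z^\circ\cap\{r_+=0\}$. The second application is permitted because $d-1\ge2$. We obtain a dense set $\mathcal G$ of real $r$ such that:

- $Y^\circ$ is reduced, smooth and irreducible;
- $r_-$ cuts out a reduced, smooth, irreducible hypersurface $W$ in $Y^\circ$;
- $r$ does not vanish at any of the removed points.

The last condition may be added because it is open and dense. The zero set $Y$ of $r_+$ in $Z$ is the closure of $Y^\circ$, so it is an irreducible projective variety. The common zero set of $r_+$ and $r_-$ in $Z$ is $W$.

*The dual cone.* Let $r\in\mathcal G$ have a transform with a real zero. Suppose that a real vector $y$ satisfies $\langle y,Kr\rangle\ge0$ for every stationary $K$. With $x$ measured from the centre of the grid, put

$$U_r(\omega)=\sum r_x\cos\omega\cdot x,\qquad V_r(\omega)=\sum r_x\sin\omega\cdot x .$$

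Up to nonvanishing factors, these are the polynomials $r_+$ and $r_-$ at $z_k=e^{i\omega_k}$. Taking $\mu$ to be a point mass gives

$$U_yU_r+V_yV_r\ge0\qquad\text{on }\mathbb R^d. \tag{12}$$

By assumption, $U_r$ and $V_r$ have a common real zero $\omega_0$. Their gradients are linearly independent at every common zero, by the choice of $\mathcal G$. At each real common zero, the left side of (12) attains its minimum. Its gradient $U_y\nabla U_r+V_y\nabla V_r$ therefore vanishes there, and so $U_y=V_y=0$.

Near $\omega_0$, use $U_r$, $V_r$ and $d-2$ of the $\omega_k$ as holomorphic coordinates. In these coordinates, $W$ is an open piece of $\mathbb C^{d-2}$, and the real common zeros form an open piece of $\mathbb R^{d-2}$. The polynomial $y$ vanishes on the latter. It therefore vanishes on an open piece of $W$, and by irreducibility on all of $W$.

Since $r_-$ is a reduced equation for $W$ in the smooth variety $Y^\circ$, the ratio $y/r_-$ is regular on all of $Y$. It is therefore a constant, $\lambda_-$. Similarly, $(y-\lambda_-r_-)/r_+$ is regular on $Z^\circ$. It extends across the removed points by Hartogs' theorem, and is a constant, $\lambda_+$. Hence $y=\lambda_+r_++\lambda_-r_-$, with $\lambda_\pm$ real.

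Inequality (12) now reads $\lambda_+U_r^2+\lambda_-V_r^2\ge0$. Near $\omega_0$, the pair $(U_r,V_r)$ takes all sufficiently small real values, so $\lambda_\pm\ge0$. By the separation theorem, the closure of the convex cone $\{Kr\}$ contains $\{v:\langle v,r_\pm\rangle\ge0\}$. A convex set in $\mathbb R^N$ contains the interior of its closure, and the lemma follows. □

The irreducibility of general polynomials in several variables plays a related part in the uniqueness of multidimensional phase retrieval [Bruck and Sodin (1979)].

PROOF OF THEOREM 5. Let $\mathcal Z$ be the interior of the set of real $r$ for which $\hat r$ has a real zero. We first show that $\varepsilon$ lies far inside $\mathcal Z$. Take

$$p_x=N^{-1/2}n^{-1}\Big[\big(x_1-\tfrac{n-1}2\big)+i\big(x_2-\tfrac{n-1}2\big)\Big].$$

Then $\|p\|\le1$ and, uniformly in $n$,

$$\hat p(u)=\frac{\pi i}6(1-n^{-2})(u_1+iu_2)+O(|u|^2).$$

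On a fixed small circle about the origin in the real $(u_1,u_2)$ plane, $\hat p$ has winding number 1 and modulus bounded below.

Let $E_j$ be the events of Lemma 1 with $\gamma=1$. If $E_j$ occurs and $s_j(r-\varepsilon)\le\eta$, then (2) gives $|\hat r(j+u)/M-\hat p(u)|\le C\eta$ on that circle. For a small fixed $\eta$, the function $\hat r(j+\cdot)$ also has winding number 1, and so has a real zero. This persists under small changes of $r$, so $r\in\mathcal Z$. It follows from (2) that

$$C\operatorname{dist}(\varepsilon,\mathcal Z^c)^2\ge\eta^2\sum1_{E_j}.$$

By Lemma 2, $\operatorname{dist}(\varepsilon,\mathcal Z^c)^2>cN$ with probability at least $1-e^{-cN}$.

Suppose that this event occurs and that $X_\pm\ne0$. Let $v\in\mathcal B(X)$ satisfy $\|v-\theta\|^2\le cN$. Then $X-v\in\mathcal Z$. There are interior points $v^*$ of $\mathcal B(X)$, arbitrarily close to $v$, with $X-v^*\in\mathcal Z\cap\mathcal G$. By Lemma 3 and (1), each is of the form $T_KX$. Since $\mathcal T$ is compact, $v=TX$ for some $T\in\mathcal T$. This proves the first assertion.

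The distance from $\theta_\pm$ to the corresponding ball is $\frac12(\|\theta_\pm-\varepsilon_\pm\|-\|\theta_\pm+\varepsilon_\pm\|)^+$. It is zero if $\theta_\pm=0$. Otherwise it equals

$$\frac{2\|\theta_\pm\|}{\|\theta_\pm-\varepsilon_\pm\|+\|\theta_\pm+\varepsilon_\pm\|}\,\max(\zeta_\pm,0),\qquad\zeta_\pm=-\frac{\langle\varepsilon,\theta_\pm\rangle}{\|\theta_\pm\|}, \tag{13}$$

where $\zeta_\pm$ is unit normal and the fraction is at most 1. Hence $E\operatorname{dist}(\theta,\mathcal B(X))^2\le1$, and this squared distance exceeds $cN$ with exponentially small probability.

Outside an event of exponentially small probability, uniformly in $\theta$, we thus have $L=\operatorname{dist}(\theta,\mathcal B(X))^2$. On that event we use $L\le\|\varepsilon\|^2$, which holds because $I\in\mathcal T$. The Cauchy–Schwarz inequality gives $\sup_\theta EL\le1+o(1)$.

Finally, $L\ge\operatorname{dist}(\theta,\mathcal B(X))^2$ always. If both $\theta_+$ and $\theta_-$ tend to infinity along fixed directions, the fractions in (13) tend to 1. Therefore $\sup_\theta EL\ge1$. □

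The improvement is available without knowledge of $\theta$. Given any estimator $\tilde\theta$, choose $\tilde K$ from a countable dense set of stationary covariances so as to minimize $\|T_KX-\tilde\theta\|$ to within $1/n$. The triangle inequality and Theorem 5 give, for $d\ge3$ and uniformly in $\theta$,

$$\big(E\|T_{\tilde K}X-\theta\|^2\big)^{1/2}\le2\big(E\|\tilde\theta-\theta\|^2\big)^{1/2}+1+o(1).$$

For example, let $\theta$ depend only on $x_1$, as one of Hartigan's $n$ circular signals with two blocks and a fixed known jump $\Delta$. These signals are at squared distance at least $\Delta^2n^{d-1}$ from one another, so least squares among them has risk tending to zero. A stationary covariance chosen from the data alone then has risk at most $1+o(1)$. By contrast, averaging over the other coordinates and applying Hartigan's Theorem 3 shows that every adaptive symmetric shift estimator on the torus has risk at least of order $n$.

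The covariances in Theorem 5 are tailored to the residuals. The theorem makes no claim about covariances fitted by likelihood, or about prediction off the grid.

For $d=2$, neither proof applies. A zero of $\hat r$ can no longer be divided out, while the common zeros of general $r_+$ and $r_-$ form a finite set rather than an irreducible curve. We have not determined the order of $L$ for change points on the square.
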